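# Faster Parallel Multi-Party k-Means Clustering with Perfect Privacy against Semi-Honest Coalitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The k-means algorithm groups $n$ points with $m$ attributes into $k$ clusters. Yu, Lee, Chang and Zhan perform a private iteration in parallel time $O(nk)$ when $m$ parties hold one attribute each, and in time $O(m(k+\log(n/k)))$ when $n$ parties hold one point each. We improve both bounds. We assume $m,k\le n$, coordinates of $O(\log n)$ bits, private links, and data-independent tables prepared in advance. Let $\mu=\min(m,k)$ and fix $\delta>0$. We run $T$ iterations in time $\tilde O(Tnk/\mu^{3/4-\delta})$ in the first model. In the second model we take $\tilde O(t+Tmk/\mu^{3/4-\delta})$, and each party learns only its own final cluster and center. The exponent $3/4$ rises to $1$ when $\max(m,k)\ge\mu^2$. Privacy is perfect against every semi-honest coalition of $t$ parties, up to any fixed fraction below one half, and we prove that the term $t$ is necessary. If all centers are published in the second model, as in the earlier work, and $t$ is constant, the time for an iteration is exactly $\Theta(mk+\log n)$.**

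## I. Introduction

Hospitals, banks and individual users often hold parts of a data set that would be useful to cluster but that none of them may disclose. They then need a protocol that reveals the result and nothing else. Each of them also brings a processor, so the protocol should divide the work among them.

The usual clustering method is the k-means algorithm [20], which alternates between assigning points to their nearest centers and moving the centers to the means. Private versions were given for vertically partitioned data [26], horizontally partitioned data [17], and arbitrarily partitioned data [6] [16]. Yu, Lee, Chang and Zhan [29] studied parallel time when each party handles one package per time unit. Per iteration they obtained $O(nk)$ for vertical and $O(m(k+\log(n/k)))$ for horizontal partitions. Their algorithms use homomorphic encryption, rely on designated parties not colluding, and disclose intermediate results.

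Later work gave efficient two-party protocols [22], information-theoretic protocols based on coding [18], and protocols that release noisy centers [12] [21]. As far as we know, none of these gets below total work $nmk$ per iteration on dense data. That amount of work means time $nk$ for $m$ parties and $mk$ for $n$ parties.

General secure computation offers another route. For $r$ parties and a circuit of size $s$, Damgård, Ishai and Krøigaard [9] achieve perfect security with total work $\tilde O(s)$ plus a term polynomial in $r$ and the depth. Goyal, Polychroniadou and Song [15] reduce the amortized communication to a constant per gate. In these protocols some party collects a whole sharing in every layer of the circuit, so privacy against $t$ parties costs $\Omega(t)$ time per layer. Dani et al. [11] reach $\tilde O(s/r+\sqrt r)$ operations per party with random committees, but their guarantee can fail with small probability. The protocols of [9] [11] also tolerate malicious parties, which we do not consider.

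Our contributions are listed below, under the assumptions of Section II. All upper bounds are perfectly private against $t\le(1/2-\varepsilon)r$ semi-honest parties. We write $\mu=\min(m,k)$ and let $\varepsilon,\delta>0$ be fixed. One may always take $\theta=1/4$, and $\theta=0$ when $\max(m,k)\ge\mu^2$.

- A circuit of size $s$ and depth $D$, with $\lambda$ input and output bits per party, can be evaluated in time $\tilde O(s/r+D+\lambda+t)$. The coalition size is paid for once, not once per layer.
- For vertically partitioned data, $T$ iterations take time $\tilde O(T(n+nk/m)\mu^{\theta+\delta})$.
- For horizontally partitioned data, $T$ iterations take time $\tilde O(t+T(m+k)\mu^{\theta+\delta})$ if each party is to learn only its own final cluster and center. Publishing all final centers adds $O(mk)$ once. A single iteration needs time $\Omega(t+m+\log n)$.
- For horizontally partitioned data with public centers and constant $t$, an iteration takes time $\Theta(mk+\log n)$.

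Apart from logarithmic factors and the unavoidable term $t$, the second and third results save a factor $\mu^{1-\theta-\delta}$ over [29]. They therefore help once $\mu$ exceeds a suitable power of $\log n$. The last result is asymptotically never slower than [29]. We also cover arbitrary partitions, which [29] left open.

Several ingredients are borrowed. Packed sharing is from [14], batched generation of masks from [10], and routing of packed values through a Beneš network from [9]. Encoding across a network by Fourier transforms was studied in [28]. Expressing distances as a matrix product is standard, and the exponents we use are from [1] [23] [25]. What we add is a perfectly private evaluation in which, after one initial exchange, a layer has only polylogarithmic latency, together with the resulting bounds for k-means and the lower bounds.

Section II fixes the model and the tools. Section III gives the algorithms and the lower bounds, and Section IV concludes.

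## II. Preliminaries

We describe the clustering task in Section II-A and the model in Section II-B. Sections II-C and II-D present the two algebraic tools.

### A. k-means clustering algorithm

The points $p_1,\dots,p_n$ are the rows of an $n\times m$ matrix $M_p$. The centers $c_1,\dots,c_k$ are the rows of a $k\times m$ matrix $M_c$. We assume $m,k\le n$ and $T\le n^{O(1)}$. Entries lie in $\{0,\dots,U-1\}$ with $n^2\le U\le n^{O(1)}$. Fixed-point data is scaled to this form.

**Algorithm 1: k-means clustering.** Starting from given centers, repeat $T$ times:

1) Give each point as its *label* the smallest index of a nearest center.
2) Replace each center by the mean of the points with its label, rounded down in each coordinate. A center without points is unchanged.

The results are the last labels and the last centers. Our protocols reproduce them exactly. The notation $\tilde O$ hides powers of $\log n$, and implied constants may depend on quantities declared fixed.

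### B. Communication model

We use the model of [29], with the package size made explicit. There are $r$ parties $P_1,\dots,P_r$, where $3\le r\le nm$, and every two share a private link. A word has $\Theta(\log n)$ bits, and a package is one word.

- In one time unit a party can perform one word operation, draw a uniform integer from a word-sized range, or send, receive or broadcast one package.
- No party may be involved in two packages in the same unit. A broadcast involves everybody.
- Schedules and tables that depend only on the sizes, on $t$, and on who supplies or receives which entry are prepared in advance and are not charged. Ours can be computed in polynomial time. No shared secret randomness is provided.

A fixed list of packages in which each party occurs at most $\Delta$ times can be delivered in $2\Delta$ units, by greedy edge coloring. We use this without further mention.

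A party's *view* consists of its input, its coins, and the packages it receives, with their times, their senders and whether they were broadcast. Coins come from a finite probability space. A protocol is *perfectly $t$-private* if it is always correct and, for every set of at most $t$ parties, the distribution of their joint view depends only on their own inputs and outputs. All parties follow the protocol.

### C. Packed secret sharing

Fix $0<\varepsilon<1/2$ and let $1\le t\le(1/2-\varepsilon)r$. Let $\ell$ be the largest power of two not exceeding $\max(1,\varepsilon t)$, and put
$$d=t+\ell-1,\qquad g=2d+1.$$
Then $\ell$ and $g$ are $\Theta(t)$. Also $g\le r$: if $\ell=1$ then $g=2t+1$, and otherwise $g\le 2t+2\varepsilon t<r$.

Let $G$ be the power of two with $2g<G\le4g$. Let $\mathbb F$ be a field of prime order congruent to $1$ modulo $G$. By Linnik's theorem [19] the order can be chosen to be $g^{O(1)}$.

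A *block* is a vector $x\in\mathbb F^\ell$, whose coordinates are called *slots*. A *sharing* of $x$ is a vector $y=(f(1),\dots,f(g))$ with $\deg f\le d$ and $f(-j)=x_j$ for $0\le j<\ell$ [14]. It is held by a *group* of $g$ parties, the member at *position* $a$ holding $y_a$. Interpolation gives the following property.

**(S)** For any set $K$ of $t$ positions, the map $y\mapsto(x,y_K)$ is a bijection from sharings to $\mathbb F^\ell\times\mathbb F^K$.

For any $y\in\mathbb F^g$, let $\operatorname{dec}y$ be the values at $0,-1,\dots,1-\ell$ of its interpolating polynomial of degree less than $g$. Let $\operatorname{enc}x$ be the sharing of $x$ of degree less than $\ell$. Both maps are linear. Write $\odot$ for the coordinatewise product. Since $2d<g$, sharings $y,y'$ of $x,x'$ satisfy $\operatorname{dec}(y\odot y')=x\odot x'$.

*Lemma 2.1:* Let $I,J$ be disjoint intervals within $2g$ consecutive integers. Consider multiplication by the matrix $(1/(j-i))_{j\in J,i\in I}$, and the map from the values on $I$ of a polynomial of degree less than $|I|$ to its values on $J$. One party can compute either map in time $O(g\log g)$. A group holding $O(1)$ entries per member can compute either in time $O(\log g)$.

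*Proof:* The matrix is Toeplitz, so the product is part of a cyclic convolution of length $G$ with a fixed vector. This takes two fast Fourier transforms. If each member keeps at most four of the $G$ entries, each butterfly stage and each fixed rearrangement takes constant time. The second map is the first one with diagonal scalings, because with $Z(X)=\prod_{i\in I}(X-i)$,
$$f(j)=Z(j)\sum_{i\in I}\frac{f(i)}{Z'(i)\,(j-i)}.\qquad\square$$

The lemma covers $\operatorname{enc}$ and $\operatorname{dec}$. It also covers drawing a uniform sharing of a given block: choose $f(1),\dots,f(t)$ uniformly and extrapolate.

### D. Fast matrix multiplication

Let $\omega(a,b,c)$ be the infimum of all $\gamma$ such that the matrix product of format $(\lceil q^a\rceil,\lceil q^b\rceil,\lceil q^c\rceil)$ has a bilinear algorithm over $\mathbb Q$ with $O(q^\gamma)$ multiplications. The least number of multiplications is unchanged when the format is permuted. For $A,B\ge1$,
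$$\omega(A,B,1)\le A+B+\theta,\qquad \theta=\frac{\max(0,A+B-AB)^2}{4AB}.\tag{1}$$
This is [25, Theorem 1.1] and [1, Theorem 1.2], which extend the bound $\omega(1,1,1)\le9/4$ of [23].

Put $\mu=\min(m,k)$ and $\nu=\max(m,k)$. From now on we fix $\delta>0$ and constants $A,B\ge1$ with
$$n\ge\mu^A,\qquad \nu\ge\mu^B.\tag{2}$$
The choice $A=B=1$ is always allowed and gives $\theta=1/4$. If $\nu\ge\mu^2$, then $A=B=2$ gives $\theta=0$. Any other valid $\theta$ in (1) works equally well below. For example, the classical bound [8] gives $\theta=0.376$ for $A=B=1$.

*Lemma 2.2:* A product of matrices of nonnegative $O(\log n)$-bit integers, whose format is a permutation of $(n,m,k)$, has a Boolean circuit of size $\tilde O(n\nu\mu^{\theta+\delta})$ and depth $\log^{O(1)}n$.

*Proof:* By (1) there is a constant $q\ge2$ for which the format $(\lceil q^A\rceil,\lceil q^B\rceil,q)$ needs only $R\le q^{A+B+\theta+\delta}$ multiplications. Apply this algorithm recursively to depth $e=\lceil\log_q\mu\rceil$. Each of the three matrices in the base format has at most $R$ entries, so each level of the recursion uses $O(R^e)$ operations and has constant depth. Moreover $R^e=O(\mu^{A+B+\theta+\delta})$.

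The resulting format is at least $(\mu^A,\mu^B,\mu)$ in every dimension. By (2), at most $4n\nu/\mu^{A+B}$ such products cover the required one. We add partial results along balanced trees.

All arithmetic is done modulo a prime of size $n^{O(1)}$ that exceeds every possible entry of the result and every denominator in the base algorithm. Each operation then has a circuit of size $\log^{O(1)}n$. □

## III. Parallel Private k-Means Algorithms

Section III-A shows how to evaluate any circuit with all parties working at once. Section III-B applies this to Algorithm 1 for an arbitrary partition. Sections III-C and III-D treat the vertical and horizontal partitions and prove the lower bounds.

### A. Private evaluation of a circuit

Consider a circuit with $s$ NAND gates, depth $D$ and unrestricted fan-out. Each party supplies at most $\lambda$ input bits and receives at most $\lambda$ output bits. Assume $s,\lambda\le n^{O(1)}$ and put $\Lambda=\log(s+r+\lambda)$.

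Let $h$ be the largest power of two with $hg\le r$, and form $h$ disjoint groups. Together they have $N=h\ell=\Theta(r)$ slots.

Let $\Phi$ consist of the identity and the $\log_2\ell$ permutations of slots that flip one bit of the slot index. For $\phi\in\Phi$, a *$\phi$-token* is a pair $(u,v)$ with $u\in\mathbb F^g$ and $v$ a sharing of $\phi(\operatorname{dec}u)$. The member at position $a$ holds $u_a$ and $v_a$. The $\phi$-tokens form a vector space $V_\phi$.

**Algorithm 2-1: a group produces $g-t$ tokens.**

1) The member at position $a$ draws a uniform $w_a\in V_\phi$ and sends every member its two coordinates.
2) Each member locally computes its coordinates of the tokens $\sum_{a=1}^g w_a/(j-a)$, for $j=g+1,\dots,2g-t$.

By Lemma 2.1 this takes time $O(g\log g)$, which is $O(\log g)$ per token.

**Algorithm 2-2: a group converts $y\in\mathbb F^g$ into a sharing of $\phi(\operatorname{dec}y)$.**

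1) Take an unused $\phi$-token $(u,v)$ and locally form $z=y+u$.
2) Jointly compute $z'=\operatorname{enc}(\phi(\operatorname{dec}z))$ by Lemma 2.1.
3) Locally output $z'-v$.

The output is correct by linearity, and the time is $O(\log g)$. No party has to collect $z$. Every package is a function of $z$, which we will show is safe to disclose, so the Fourier transforms need no protection.

An *array of height $H$* has $HN$ cells, addressed by row, group and slot. Each group holds one sharing per row. A public array is shared by means of $\operatorname{enc}$ and is part of the tables.

In one *step*, every group either performs a local operation on sharings, runs Algorithm 2-2, or exchanges a sharing with another group position by position. A step takes time $O(\log g)$. Two arrays of height $H$ can be added or multiplied cellwise in $O(H)$ steps. For a product, the groups multiply locally and convert with $\phi$ the identity.

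*Lemma 3.1:* Let $x$ be an array, and let $\pi$ be a public partial map from the cells of a new array to those of $x$, both of height at most $H$. In $O(H\log^2(2HN))$ steps we can *gather* the new array, whose cell $w$ holds $x_{\pi(w)}$, or $0$ if $\pi(w)$ is undefined.

*Proof:* Pad both arrays to a common height that is a power of two, with $W=O(HN)$ cells. Flipping one fixed bit of all addresses takes $O(H)$ steps. It is local for a row bit, an exchange for a group bit, and a conversion for a slot bit.

By [3], any permutation of the cells is a product of $O(\log W)$ stages, each swapping some of the pairs whose addresses differ in one fixed bit. A stage has the form
$$x\leftarrow x+\chi\odot(\operatorname{flip}(x)-x)$$
for a public $0/1$ array $\chi$. So a permutation takes $O(H\log W)$ steps.

For general $\pi$ we copy values as in a generalized connection network [24]. Extend $\pi$ to a total map, and order the target cells so that those with the same source form a run. One permutation brings each needed source to the head of its run. For $j=0,\dots,\log_2W-1$, every cell whose offset in its run lies in $[2^j,2^{j+1})$ copies the cell $2^j$ places earlier. Each such round needs one cyclic shift and one public mask. A last permutation undoes the ordering, and a last mask clears the cells where $\pi$ was undefined. □

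Following Brent [5], cut each level of the circuit into *chunks* of at most $N$ gates. After adding empty chunks, their number $Q=O(s/r+D+1)$ is a power of two. Each gate takes its operands from the inputs or from earlier chunks. To avoid moving all stored values for every chunk, we use a halving recursion similar to that of universal circuits [27].

The procedure $\operatorname{Eval}(I,x,x')$ takes a dyadic interval $I$ of chunks and two arrays with one row per chunk. The cell of a gate in $x$ holds its left operand if that operand is an input or is computed before $I$, and holds $0$ otherwise. The array $x'$ does the same for right operands. The procedure returns the array of gate values in $I$.

**Algorithm 2-3: evaluate the circuit.**

1) Every group runs Algorithm 2-1 until it has all the tokens it will need.
2) Attach each of the $r$ parties to a group, at most $2g$ per group. Each party cuts its input into $\lceil\lambda/\ell\rceil$ blocks and deals a uniform sharing of each to its group. These form an array of height $H_0=2g\lceil\lambda/\ell\rceil$.
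3) Gather the operands that are input bits, and call $\operatorname{Eval}$ on all $Q$ chunks, as follows.
   - If $I$ is one chunk, return $1-x\odot x'$.
   - Otherwise split $I$ into halves $I_1,I_2$ and evaluate $I_1$ on the first halves of $x,x'$. From its result, gather the operands of $I_2$ computed in $I_1$ and add them to the second halves. Evaluate $I_2$ and concatenate the two results.
4) Gather the outputs into an array of height $H_0$ in which each block contains only outputs of one attached party and zeros. Send that party all shares of its blocks.

We discuss correctness, time and privacy in turn. Both recursive calls satisfy the stated condition on their arguments, so the algorithm is correct by induction.

For the time, let $E(q)$ be the number of steps of $\operatorname{Eval}$ on $q$ chunks. Lemma 3.1 gives $E(q)\le2E(q/2)+O(q\Lambda^2)$, so $E(Q)=O(Q\Lambda^3)$. The first and last gathers add $O((Q+H_0)\Lambda^2)$ steps, and $H_0=O(\lambda+t)$. Dealing the inputs and decoding the outputs take time $O((\lambda+t)\log g)$. Tokens cost $O(\log g)$ per step, plus at most one partly used batch for each $\phi$. These batches cost $O(g\log^2g)$ in total.

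For privacy, let $S$ be a coalition of at most $t$ parties. Choose a set $K$ of exactly $t$ positions containing every position held by a member of $S$ in any group, and let $\bar K$ be its complement. Consider the following record.

- **(R1)** The tokens $w_a$ dealt from positions in $K$, the input sharings dealt by $S$, and the $K$-coordinates of all other dealt tokens and input sharings.
- **(R2)** The vectors $z$ of all conversions in chronological order, with ties broken by group number.
- **(R3)** The output sharings sent to $S$.

The $K$-coordinates of every produced token are determined by (R1). By induction, the $K$-coordinates of every stored vector are fixed functions of (R1) and the preceding part of (R2). Indeed, local operations and exchanges preserve positions, and a conversion outputs $z'-v$ with $z'$ a function of $z$. Hence the record determines the view of $S$. It remains to show that its distribution depends only on the inputs and outputs of $S$.

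For (R1) this follows from (S), because the $K$-coordinates of a uniform sharing are uniform whatever the block.

Now condition on (R1) and on all input sharings in full. The tokens dealt from $\bar K$ are independent, and each is uniform on a coset of
$$V_\phi^0=\{(u,v)\in V_\phi:\ u_K=v_K=0\}.$$
In a batch, the matrix $(1/(j-a))$ restricted to $a\in\bar K$ is a square Cauchy matrix, so it is invertible. Therefore the produced tokens are also independent, each uniform on a coset of $V_\phi^0$. By (S), the projection $(u,v)\mapsto u_{\bar K}$ maps $V_\phi^0$ onto $\mathbb F^{\bar K}$. So each $u_{\bar K}$ is uniform and independent of all other produced tokens.

The argument $y$ of a conversion is determined by the input sharings and earlier tokens. Thus $z_{\bar K}=y_{\bar K}+u_{\bar K}$ is uniform given the preceding record, while $z_K$ is a fixed function of that record. The law of (R2) given (R1) is therefore the same for all inputs.

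Finally, by (S), each sharing in (R3) is determined by its $K$-coordinates and its block, and that block consists of outputs of $S$ and zeros. We have proved the following.

*Theorem 3.2:* For fixed $\varepsilon>0$ and $1\le t\le(1/2-\varepsilon)r$, the circuit can be evaluated with perfect $t$-privacy in time
$$O\big((s/r+D+\lambda+t)\log^4(s+r+\lambda)\big).\qquad\square$$

### B. Arbitrarily partitioned data

Let each entry of $M_p$ and of the initial $M_c$ be supplied by one party, according to a public assignment. Each party is to receive a prescribed list of final labels, coordinates of final centers, and coordinates of the final centers of specified points. Let $L$ bound the number of words that any one party supplies or receives.

**Algorithm 3: a circuit for one iteration.**

1) Compute $M_pM_c^{\mathsf T}$ and all squared norms. Obtain
$$\|p_i-c_j\|^2=\|p_i\|^2+\|c_j\|^2-2(M_pM_c^{\mathsf T})_{ij}.$$
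2) Find each label by a balanced tournament. Form the $n\times k$ matrix $Z$ with $Z_{ij}=1$ if $p_i$ has label $j$, and $Z_{ij}=0$ otherwise.
3) Compute $Z^{\mathsf T}M_p$ and the column sums of $Z$. These are the cluster sums and sizes.
4) Divide the sums by the sizes, selecting the old center where the size is zero.

We chain $T$ copies of this circuit. At the end we compute $ZM_c$, whose $i$th row is the final center of $p_i$.

All matrix products are covered by Lemma 2.2. The remaining work is $O(n(m+k))$ operations on $O(\log n)$-bit integers per iteration, arranged in depth $O(\log n)$. The whole circuit therefore has size $\tilde O(Tn\nu\mu^{\theta+\delta})$ and depth $\tilde O(T)$. Since $r\le nm$, the depth is absorbed by the size term in Theorem 3.2.

*Theorem 3.3:* Under (2), with $\theta$ as in (1) and $1\le t\le(1/2-\varepsilon)r$, Algorithm 1 on arbitrarily partitioned data can be run with perfect $t$-privacy in time
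$$\tilde O\Big(t+L+\frac{Tn(m+k)\,\mu^{\theta+\delta}}{r}\Big).\qquad\square$$

**More discussions:** Intermediate labels, centers and cluster sizes are internal wires, so they are not disclosed. A stopping test with a circuit of size $\tilde O(km)$ and polylogarithmic depth can be added. The circuit freezes its state once the test succeeds and outputs a success flag, and the parties try $T=1,2,4,\dots$. This costs a logarithmic factor and reveals the number of iterations to within a factor of two.

### C. Vertically partitioned data

Here $r=m$, and $P_i$ supplies column $i$ of both matrices. It receives all final labels and column $i$ of the final centers. Thus $L=O(n)$ and $t<n$, and Theorem 3.3 applies.

For a lower bound, observe that what a party receives in one time unit has $n^{O(1)}$ possible values, silence included. Fixing the coins gives the following rule, which holds without any privacy requirement.

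**(C)** If a party with a fixed input has $F$ possible correct outputs, the time is $\Omega(\log F/\log n)$.

Let $e_1,e_2$ denote the first two unit vectors. Take $c_j=(j-1)e_2$ and let each point be any one of these centers. The input of $P_1$ is zero, and $k^n$ label vectors are possible.

*Theorem 3.4:* Under (2) and for $1\le t\le(1/2-\varepsilon)m$, Algorithm 1 on vertically partitioned data can be run with perfect $t$-privacy in time $\tilde O(T(n+nk/m)\mu^{\theta+\delta})$. For $T=1$, every protocol needs time $\Omega(n\log k/\log n)$. □

**More discussions:** Since $n+nk/m=\Theta(nk/\mu)$, the gain over $O(nk)$ per iteration is $\mu^{1-\theta-\delta}$ up to logarithms. For $2\le k\le\sqrt m$, one iteration takes time $\tilde O(nk^\delta)$, which is optimal up to the factor $k^\delta$ and logarithms. The optimal speedup noted in [29] is measured against a sequential algorithm with $nmk$ operations, so there is no conflict.

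### D. Horizontally partitioned data

Here $r=n$ and $P_i$ holds $p_i$. We consider two versions. With *hidden centers*, $P_j$ supplies the initial $c_j$ for $j\le k$, and each party receives only its own final label and center. With *public centers*, as in [29], everybody knows the current centers and must learn all the new ones.

With hidden centers, $L=O(m)$ in Theorem 3.3. If the complete final result is wanted, we also output $c_j$ to $P_j$, who broadcasts it.

*Theorem 3.5:* Under (2) and for $1\le t\le(1/2-\varepsilon)n$, Algorithm 1 on horizontally partitioned data with hidden centers can be run with perfect $t$-privacy in time
$$\tilde O\big(t+T(m+k)\mu^{\theta+\delta}\big).$$
Giving all final centers to all parties takes additional time $O(mk)$. □

For public centers we can remove all logarithmic overhead when $t$ is fixed. Let $n$ be sufficiently large in terms of $t$. Form $h'=\lfloor n/(t+1)\rfloor$ *teams* of $t+1$ parties, and let *lane* $a$ consist of the $a$th members of the teams. Leftover parties send their data to the first team but belong to no lane. Sums are taken modulo the least power of two exceeding $nU$.

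**Algorithm 4: one iteration with public centers.**

1) $P_i$ finds its label. It forms the $k\times(m+1)$ matrix $X_i$ with $(p_i,1)$ in the row of that label and zeros elsewhere.
2) $P_i$ splits $X_i$ into $t+1$ matrices, chosen uniformly subject to having sum $X_i$. It sends the $a$th to the $a$th member of its team.
3) Each lane adds its matrices along a balanced binary tree. The root of lane $a$ obtains a matrix $Y_a$.
4) Each root spreads the bits of $Y_a$ within its own lane. The first root also spreads the old centers.
5) By Theorem 3.2, evaluate the circuit that adds the $Y_a$ and performs Step 4 of Algorithm 3. Broadcast the new centers.

The algorithm is correct because $\sum_aY_a=\sum_iX_i$ lists the cluster sums and sizes.

Steps 1 and 2 take time $O(mk)$. Step 3 uses standard pipelining. In a tree of depth $D_0$, a node at depth $i$ sends entry number $\tau-(D_0-i)$ of its subtree sum in phase $\tau$. There are $O(mk+\log n)$ phases, each of constant length.

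Addition and division of integers have circuits of polynomial size and polylogarithmic depth in the bit length [2]. So the circuit of Step 5 has depth $(\log\log n)^{O(1)}$, and some $s=mk\log^{O(1)}n$ bounds its total number of gates, inputs and outputs. We distinguish two cases for Steps 4 and 5.

*Case $mk\le\sqrt n$.* Then $3\le s\le h'$, and only the first $s$ teams evaluate the circuit. They contain at least $3t$ parties. Each root sends its $O(mk)$ words to distinct members of its lane. These forward the bits so that each evaluating member of the lane gets at most one. This takes time $O(mk+\log n)$. With $\lambda=1$, the evaluation takes time
$$\log^{O(1)}(mk\log n)=O(mk+\log n).$$
The output bits go to distinct parties. They are assembled into words in parallel in time $O(\log n)$, and then broadcast in time $O(mk)$.

*Case $mk>\sqrt n$.* The roots spread their words evenly over their lanes in time $O(mk)$. All parties evaluate the circuit, with the output words also spread evenly. This takes time $\tilde O(1+mk/n)=O(mk)$, and the broadcasts take $O(mk)$.

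For privacy, note that a coalition of $t$ parties misses some lane. The matrices that outsiders send to the other $t$ lanes are independent and uniform. Everything the coalition receives in Steps 2 to 4 is a function of these matrices, its own inputs and coins, and the old centers. Conditional on Steps 1 to 4, Theorem 3.2 shows that its view of the evaluation depends only on the bits it supplies and receives there. It already has the former, and the latter are bits of the new centers, as is everything sent afterwards.

*Theorem 3.6:* For every fixed $t\ge1$ and all sufficiently large $n$, an iteration on horizontally partitioned data with public centers can be performed with perfect $t$-privacy in time $O(mk+\log n)$. □

We now prove lower bounds for one iteration. They allow free local computation, and they allow the communication pattern to depend on the data and the coins. Unless stated otherwise, all initial centers are zero. Then all points get label 1, and in both versions everybody learns the rounded mean.

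*The terms $m$ and $mk$.* Let $p_2=nz$ for $z\in\{0,\dots,n-1\}^m$, and let all other points be zero. Then $P_1$ outputs $z$, and (C) gives $\Omega(m)$.

For public centers and $k\ge2$, take $c_j=(j-1)ne_1$. For $2\le j\le k$, let $p_j$ be any integer point of $c_j+[0,n/2)^m$, and let the other points be zero. The new $j$th center is $p_j$. So $P_1$ has at least $(n/2)^{m(k-1)}$ possible outputs, and (C) gives $\Omega(mk)$.

*The term $\log n$.* We adapt the degree method of [13]. Take $p_i=nx_ie_1$ with $x\in\{0,1\}^n$, so that the new center is $(\sum_ix_i)e_1$, and fix the coins. The indicator that a given party has a given view after $\tau$ units is a multilinear real polynomial in $x$. Let $d_\tau$ be the largest degree of these polynomials, so $d_0\le1$.

The event that $P_j$ next sends a given package to $P_i$, or broadcasts it, is a disjoint union of views of $P_j$. Its indicator has degree at most $d_\tau$. At most one package reaches $P_i$ in a unit, so the indicator of silence is one minus the sum of these indicators. A new view is an old view together with one of these events, whence $d_{\tau+1}\le2d_\tau$. The final view determines the parity of $\sum_ix_i$, which has degree $n$. So the time is at least $\log_2n$.

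*The term $t$.* Cut arguments for private addition go back to [7]. Here we must also handle a coalition that cannot tell whether it has surrounded a party. Suppose a perfectly $t$-private protocol always stops within $t$ units, where $1\le t<\lfloor n/2\rfloor$. Use the same points $p_i=nx_ie_1$.

Among all runs of positive probability with $\sum_ix_i=\lfloor n/2\rfloor$, choose a run $\mathcal E$ in which $P_1$ has the largest number of point-to-point partners. There are at most $t$ of them. Let $S$ be a set of exactly $t$ parties that contains them and excludes $P_1$. Both bit values occur more than $t$ times, so some $P_j\notin S$ has $x_j\ne x_1$.

Swapping $x_1$ and $x_j$ changes neither the inputs nor the outputs of $S$. By privacy, some run $\mathcal E'$ of positive probability on the swapped input gives $S$ the same view as $\mathcal E$. In $\mathcal E'$, the party $P_1$ exchanges the same packages with $S$ at the same times. By the choice of $\mathcal E$, it has no further partners. The broadcasts also agree, since $S$ sees them all. Thus all traffic to and from $P_1$ is identical in the two runs.

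Now give $P_1$ its input and coins from $\mathcal E'$, and give everyone else theirs from $\mathcal E$. By induction on time, $P_1$ behaves as in $\mathcal E'$ and the others behave as in $\mathcal E$. The others output the center $\lfloor n/2\rfloor e_1$, although $\sum_ix_i$ has changed by one. This contradicts correctness.

*Theorem 3.7:* For one iteration on horizontally partitioned data, every protocol that is always correct needs time $\Omega(m+\log n)$ with hidden centers and $\Omega(mk+\log n)$ with public centers. In both versions, perfect $t$-privacy with $1\le t<\lfloor n/2\rfloor$ requires more than $t$ time units. □

**More discussions:** Theorems 3.6 and 3.7 give $\Theta(mk+\log n)$ for the horizontal problem of [29] with constant $t$. Going below $mk$ is possible only because the centers stay hidden, so here the more private version is also the faster one.

For $k\le\sqrt m$, Theorem 3.5 is optimal for one iteration up to $k^\delta$ and logarithms, for every admissible $t$. For example, take $m=n^{1/2}$ and $k=n^{1/4}$. The bound of [29] is $O(n^{3/4})$ per iteration, without protection against coalitions. Ours is $\tilde O(n^{1/2+\delta})$ against any $\sqrt n$ parties.

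An honest majority cannot be dispensed with in general. For $m=k=1$ and points in $\{0,1\}$, the rounded mean is the AND of the inputs, which has no perfectly private protocol against $\lceil n/2\rceil$ parties [4].

## IV. Conclusion

We have reduced the parallel time of private multi-party k-means by a factor $\min(m,k)^{3/4-\delta}$, up to logarithms, for vertical partitions and for horizontal partitions with hidden centers. Privacy is perfect against semi-honest coalitions of any fixed fraction below one half. The coalition size enters as a single additive term, which is necessary in the horizontal model. With public centers and constant coalition size, the horizontal time for an iteration is $\Theta(mk+\log n)$.

Some gaps remain. Our lower bounds concern one iteration, and with hidden centers they do not match the upper bounds when $k$ is much larger than $m$ or when $\theta>0$. The polynomial savings rely on fast matrix multiplication, whose constants are large, so we make no claim about practical speed. It is also open whether the same times can be reached with perfect security against malicious parties.

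## References

[1] A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

[2] P. Beame, S. Cook, and H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Computing*, 15, 1986.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[4] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

[5] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 21, 1974.

[6] P. Bunn and R. Ostrovsky. Secure two-party k-means clustering. In *ACM CCS*, 2007.

[7] B. Chor and E. Kushilevitz. A communication-privacy tradeoff for modular addition. *Information Processing Letters*, 45, 1993.

[8] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation*, 9, 1990.

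[9] I. Damgård, Y. Ishai, and M. Krøigaard. Perfectly secure multiparty computation and the computational overhead of cryptography. In *EUROCRYPT*, 2010.

[10] I. Damgård and J. B. Nielsen. Scalable and unconditionally secure multiparty computation. In *CRYPTO*, 2007.

[11] V. Dani, V. King, M. Movahedi, J. Saia, and M. Zamani. Secure multi-party computation in large networks. arXiv:1203.0289.

[12] A. Diaa, T. Humphries, and F. Kerschbaum. FastLloyd: federated, accurate, secure, and tunable k-means clustering with differential privacy. In *USENIX Security*, 2025.

[13] M. Dietzfelbinger, M. Kutyłowski, and R. Reischuk. Exact lower time bounds for computing Boolean functions on CREW PRAMs. *J. Computer and System Sciences*, 48, 1994.

[14] M. Franklin and M. Yung. Communication complexity of secure computation. In *STOC*, 1992.

[15] V. Goyal, A. Polychroniadou, and Y. Song. Unconditional communication-efficient MPC via Hall's marriage theorem. In *CRYPTO*, 2021.

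[16] G. Jagannathan and R. N. Wright. Privacy-preserving distributed k-means clustering over arbitrarily partitioned data. In *KDD*, 2005.

[17] S. Jha, L. Kruger, and P. McDaniel. Privacy preserving clustering. In *ESORICS*, 2005.

[18] S. Li, S. Hou, B. Buyukates, and S. Avestimehr. Secure federated clustering. arXiv:2205.15564, 2022.

[19] Yu. V. Linnik. On the least prime in an arithmetic progression I. *Mat. Sbornik*, 15, 1944.

[20] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Information Theory*, 28, 1982.

[21] F. Mazzone et al. Privacy-preserving vertical k-means clustering. arXiv:2504.07578, 2025.

[22] P. Mohassel, M. Rosulek, and N. Trieu. Practical privacy-preserving k-means clustering. *Proc. Privacy Enhancing Technologies*, 2020(4):414–433.

[23] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[24] C. D. Thompson. Generalized connection networks for parallel processor intercommunication. *IEEE Trans. Computers*, C-27, 1978.

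[25] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

[26] J. Vaidya and C. Clifton. Privacy-preserving k-means clustering over vertically partitioned data. In *KDD*, 2003.

[27] L. G. Valiant. Universal circuits (preliminary report). In *STOC*, 1976.

[28] C. Wang and N. Raviv. All-to-all encode in synchronous systems. In *IEEE Information Theory Workshop*, 2022.

[29] T.-K. Yu, D. T. Lee, S.-M. Chang, and J. Zhan. Multi-party k-means clustering with privacy consideration. In *ISPA*, 2010.
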